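# The Gale–Mas-Colell theorem and projected solutions for arbitrarily many players

Claude

*Autonomous unpublished manuscript*

**Abstract** The fixed point theorem of Gale and Mas-Colell concerns finitely many lower semicontinuous maps whose values are convex and finite-dimensional but need not be closed. We prove it for an arbitrary family of such maps, on any product of compact convex subsets of locally convex spaces. For uncountable families, continuous selections may fail to exist and the conditions to be satisfied are not closed. The proof uses instead a Baire-type lemma which allows any number of conditions. We deduce that the theorem holds for all lower semicontinuous convex-valued maps exactly when each factor is finite-dimensional, whatever the number of factors. We also obtain projected solutions of quasiequilibrium problems and generalized Nash games with arbitrarily many finite-dimensional blocks. Here the objectives satisfy the usual continuity and quasiconvexity conditions, and the constraints are lower semicontinuous with nonempty convex values, bounded ranges and a closed joint fixed point set.

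**Keywords** Fixed point · Lower semicontinuous map · Quasiequilibrium problem · Projected solution · Generalized Nash equilibrium problem

## 1 Introduction

Optimization problems, variational inequalities and games whose constraints move with the unknown share a common format, the quasiequilibrium problem. Given a set $C$, a map $K:C\rightrightarrows C$ and a function $f:C\times C\to\mathbb R$, it reads

$$\text{find } x\in K(x) \text{ s.t. } f(x,y)\ge 0,\quad \forall y\in K(x).$$

When the values of $K$ leave $C$, one looks instead for a projected solution (Aussel et al. 2016; Cotrina and Zúñiga 2019). Castellani et al. (2023) proved the existence of projected solutions in $\mathbb R^n$ under very weak conditions on $K$. It is lower semicontinuous with nonempty convex values and bounded range, and a certain fixed point set is closed. The values themselves need not be closed, so strict inequalities are allowed. Hypotheses of this kind go back to Cubiotti (1995, 1997).

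The corresponding fixed point principle is due to Gale and Mas-Colell (1975, 1979). It concerns the problem

$$\text{find } x\in D=\prod_{i\in I}D_i \text{ s.t. } x_i\in\Phi_i(x) \text{ or } \Phi_i(x)=\emptyset,\quad \forall i\in I. \tag{1}$$

A solution exists if $I$ is finite, each $D_i\subseteq\mathbb R^{n_i}$ is nonempty, compact and convex, and each $\Phi_i:D\rightrightarrows D_i$ is lower semicontinuous with convex values.

In these results finite dimensionality combines two restrictions: each player has finitely many degrees of freedom, and there are finitely many players. The proofs rest on Theorem 3.1‴ of Michael (1956), which requires a perfectly normal domain. That method reaches countably many players and no more. Nor can one pass to the limit from finite subfamilies, since the conditions in (1) are not closed. The theorems for infinitely many players known to us add hypotheses which restore a selection. Examples are open lower sections (Yannelis and Prabhakar 1983; Toussaint 1984), closed values in metrizable sets (Wu 1997), and local inclusions with closed graph (He and Yannelis 2017; see also Khan and Uyanik 2021).

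Our purpose is to show that the restriction on the number of players can be removed with no compensating hypothesis, while the other restriction cannot. Section 3 solves (1) for every index set. Section 4 derives the existence of projected solutions, and Section 5 treats quasivariational inequalities, quasioptimization problems and Nash games.

## 2 Preliminaries

Topological spaces are Hausdorff, vector spaces are real, and products carry the product topology. We write co, cl and ri for the convex hull, the closure and the relative interior. If $q$ is a seminorm, then $d_q(y,B)=\inf_{z\in B}q(y-z)$. A subset of a topological space is residual if it contains a countable intersection of dense open sets.

Set-valued maps may have empty values, and $\operatorname{fix}\Phi$ denotes the set of fixed points of $\Phi$. A map $\Phi$ is lower semicontinuous if $\{x:\Phi(x)\cap\Omega\neq\emptyset\}$ is open for every open $\Omega$. It is upper semicontinuous if $\{x:\Phi(x)\subseteq\Omega\}$ is open for every open $\Omega$.

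Lower semicontinuity depends only on the closures of the values. It is preserved by finite unions, finite products, convex hulls and composition with continuous functions. A lower semicontinuous map $\Phi$ also has the following elementary properties.

- **(L1)** If $\Psi$ has open graph, then $\Phi\cap\Psi$ is lower semicontinuous.
- **(L2)** Let $\Psi$ be lower semicontinuous on a closed set $N$, with $\Psi(x)\subseteq\Phi(x)$ there. Then the map equal to $\Psi$ on $N$ and to $\Phi$ elsewhere is lower semicontinuous.
- **(L3)** For every continuous seminorm $q$ and every $r>0$, the set $\{(x,y):d_q(y,\Phi(x))<r\}$ is open.

We use the theorem of Fan (1952) and Glicksberg (1952): a map of a nonempty compact convex subset of a locally convex space into itself, with closed graph and nonempty convex values, has a fixed point.

A face of a compact convex set $S$ is a convex subset which contains $u,v\in S$ whenever it contains $tu+(1-t)v$ for some $t\in(0,1)$. Following Michael (1956), we call a point of $S$ an *inside point* if it belongs to no closed face other than $S$. A convex set $B$ with compact closure is *of class $\mathcal D$* if it contains the inside points of $\operatorname{cl}B$. Closed convex sets are of this class. So are finite-dimensional ones, because the inside points then form $\operatorname{ri}B$.

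If $S$ is a compact convex subset of a locally convex space, then $(y_n)_{n\ge1}\mapsto\sum_n2^{-n}y_n$ is a well-defined continuous map from $S^{\mathbb N}$ to $S$, since $S$ is bounded and complete. The next lemma adapts Michael's construction of inside points.

**Lemma 1** *Let $B\subseteq S$ be nonempty and convex, and let $x=\sum_n2^{-n}y_n$ with $y_n\in S$. If*

$$\operatorname{cl}\{y_n:n\ge1\}=\operatorname{cl}\operatorname{co}(\{x\}\cup B),$$

*then $x$ is an inside point of $\operatorname{cl}B$.*

*Proof* Suppose that $x\notin\operatorname{cl}B$. Some continuous linear functional $\varphi$ satisfies $\varphi>\varphi(x)$ on $B$. Then $\varphi(y_n)\ge\varphi(x)$ for every $n$, with strict inequality for some $n$. This contradicts $\varphi(x)=\sum_n2^{-n}\varphi(y_n)$.

Hence $x\in\operatorname{cl}B$, and $(y_n)$ is a dense sequence in $\operatorname{cl}B$. For each $n$ we can write $x=2^{-n}y_n+(1-2^{-n})z_n$ with $z_n\in\operatorname{cl}B$. A closed face containing $x$ therefore contains every $y_n$, and so equals $\operatorname{cl}B$. □

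Let $X$ be compact and let $H:X\rightrightarrows S$ be lower semicontinuous with nonempty convex values. A *tube for $H$* is a set

$$T=\{(\xi,y)\in X\times S:\rho(y-g(\xi))\le1\},$$

where $\rho$ is a continuous seminorm, $g:X\to S$ is continuous, and $d_\rho(g(\xi),H(\xi))<1$ for all $\xi\in X$. We call $g$ a center of $T$. Tubes are closed, and $\rho=0$ gives the trivial tube $X\times S$. A tube for $H$ is also a tube for any larger map.

**Lemma 2** *Let $T$ be a tube for $H$, let $q$ be a continuous seminorm, and let $\varepsilon>0$. There is a tube $T'\subseteq T$ for $H$ such that $d_q(y,H(\xi))<\varepsilon$ for all $(\xi,y)\in T'$.*

*Proof* Let $\rho$ and $g$ define $T$. By (L3) and compactness, there is $r\in(0,1)$ with $d_\rho(g(\xi),H(\xi))<r$ on $X$. By (L1), the map

$$H'(\xi)=\{z\in H(\xi):\rho(z-g(\xi))<r\}$$

is lower semicontinuous, and it has nonempty convex values. Put $\rho'=2q/\varepsilon+2\rho/(1-r)$.

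The open sets $\{\xi:d_{\rho'}(z,H'(\xi))<1\}$, with $z\in S$, cover $X$. Take a finite subcover, indexed by $z_1,\dots,z_m$, and a subordinate partition of unity $(\lambda_k)$. By convexity, $g'=\sum_k\lambda_kz_k$ satisfies $d_{\rho'}(g'(\xi),H'(\xi))<1$. Thus $\rho'$ and $g'$ define a tube $T'$ for $H$.

If $(\xi,y)\in T'$, then $\rho'(y-z)<2$ for some $z\in H'(\xi)$. Hence $q(y-z)<\varepsilon$ and $\rho(y-g(\xi))<(1-r)+r=1$. □

## 3 Existence of fixed points

In this section $I$ is an arbitrary nonempty set, $D_i$ is a nonempty compact convex subset of a locally convex space $E_i$, and $D=\prod_{i\in I}D_i$. The main result is the following.

**Theorem 1** *Problem (1) has a solution if each map $\Phi_i:D\rightrightarrows D_i$ has convex values and satisfies one of the following conditions:*

*(a) $\Phi_i$ is lower semicontinuous and its values are finite-dimensional;*

*(b) $\Phi_i$ is lower semicontinuous, its values are of class $\mathcal D$, and $D_i$ is metrizable;*

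*(c) $\Phi_i$ is upper semicontinuous and its values are nonempty and closed.*

Empty values are allowed in (a) and (b). In (a), the dimension of $\Phi_i(x)$ need not be bounded in $i$ or in $x$.

The proof depends on an intersection lemma. Let $X$ be a compact space. For each $i\in I$, let $\mathcal A_i$ be a nonempty family of closed subsets of $X$, called the *tests of $i$*.

**Definition 1** Let $J\subseteq I$. A closed set $Z\subseteq X$ is *$J$-essential* if

$$Z\cap\bigcap_{i\in F}A_i\neq\emptyset$$

for every finite, possibly empty, set $F\subseteq J$ and every choice of one test $A_i\in\mathcal A_i$ for each $i\in F$.

By compactness, the intersection of a chain of $J$-essential sets is $J$-essential. The use of minimal essential sets in fixed point theory goes back to Kinoshita (1952). Their role here is that finitely many indices suffice to confine attention to any given open piece of such a set, while all other indices remain free.

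**Lemma 3** *Assume that $X$ is $I$-essential, and let $Q_i\subseteq X$ for $i\in I$. Suppose that $Q_i\cap Z$ is residual in $Z$ whenever $i\in J\subseteq I$ and $Z$ is a minimal $J$-essential set. Then $\bigcap_{i\in I}Q_i\neq\emptyset$.*

*Proof* Call $(J,Z)$ admissible if $Z$ is $J$-essential and $Z\subseteq Q_i$ for all $i\notin J$. The pair $(I,X)$ is admissible. Order the admissible pairs by inclusion in both entries. The entrywise intersection of a chain is admissible, so Zorn's lemma gives a minimal pair $(J,Z)$. In particular, $Z$ is a minimal $J$-essential set. Since $Z\ne\emptyset$, it suffices to prove that $J=\emptyset$.

Let $O$ be a nonempty relatively open subset of $Z$. Since $Z\setminus O$ is not $J$-essential, there are a finite set $F\subseteq J$ and tests $A_j$ such that

$$Z\cap\bigcap_{j\in F}A_j\subseteq O. \tag{2}$$

The left-hand side is $(J\setminus F)$-essential, because tests of indices outside $F$ can be combined with the $A_j$. Hence $\operatorname{cl}O$ is $(J\setminus F)$-essential.

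Suppose that $J\neq\emptyset$. For $i\in J$, choose dense open subsets $W_{i,k}$ of $Z$ with $\bigcap_{k\ge1}W_{i,k}\subseteq Q_i$. Let $O_1=Z$ and let $F_1\subseteq J$ be a singleton. Given $O_n$ and a finite set $F_n$, choose a nonempty relatively open set $O_{n+1}$ with

$$\operatorname{cl}O_{n+1}\subseteq O_n\cap\bigcap_{i\in F_n}\ \bigcap_{k\le n}W_{i,k}.$$

Then choose a finite set $F_{n+1}$, with $F_n\subseteq F_{n+1}\subseteq J$, such that $\operatorname{cl}O_{n+1}$ is $(J\setminus F_{n+1})$-essential.

Put $J'=J\setminus\bigcup_nF_n$ and $Z'=\bigcap_n\operatorname{cl}O_n$. The set $Z'$ is a decreasing intersection of $J'$-essential sets, so it is $J'$-essential. If $i\in\bigcup_nF_n$, then $Z'\subseteq W_{i,k}$ for every $k$, and hence $Z'\subseteq Q_i$. Thus $(J',Z')$ is admissible and strictly smaller than $(J,Z)$, a contradiction. □

*Proof of Theorem 1* Assign to each index one condition that it satisfies, and call this its type. Consider the compact convex set $X=\prod_{i\in I}D_i^{\mathbb N}$, with points $\xi=(\xi_{i,n})$. Define the continuous map $x:X\to D$ by

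$$x_i(\xi)=\sum_{n\ge1}2^{-n}\xi_{i,n}.$$

We shall apply Lemma 3 to the sets

$$Q_i=\{\xi\in X: x_i(\xi)\in\Phi_i(x(\xi))\ \text{ or }\ \Phi_i(x(\xi))=\emptyset\}.$$

*Step 1: the tests.* If $i$ has type (c), then $\Phi_i$ has closed graph and $Q_i$ is closed. We put $\mathcal A_i=\{Q_i\}$. If $i$ has type (a) or (b), the map

$$G_i(\xi)=\operatorname{co}\big(\{x_i(\xi)\}\cup\Phi_i(x(\xi))\big)$$

is lower semicontinuous with nonempty convex values in $D_i$. The tests of $i$ are the closed sets

$$A(T_1,\dots,T_m)=\{\xi\in X:(\xi,\xi_{i,n})\in T_n\text{ for }n=1,\dots,m\},$$

where $m\ge1$ and $T_1,\dots,T_m$ are tubes for $G_i$.

To see that $X$ is $I$-essential, choose tests for finitely many indices. Define a map of $X$ into itself whose $(i,n)$-th factor at $\xi$ is:

- $\{g_{i,n}(\xi)\}$, if a chosen test prescribes for this coordinate a tube with center $g_{i,n}$;
- $\Phi_i(x(\xi))$, if $i$ has type (c);
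- $D_i$, in all other cases.

This map has closed graph and nonempty convex values, so it has a fixed point $\xi$. The point $\xi$ lies in the chosen tests of types (a) and (b). For type (c), all the points $\xi_{i,n}$ belong to the closed convex set $\Phi_i(x(\xi))$, and hence so does $x_i(\xi)$.

Now fix $i\in J\subseteq I$ and a minimal $J$-essential set $Z$. We must show that $Q_i\cap Z$ is residual in $Z$. For type (c), the set $Z\cap Q_i$ is $J$-essential and therefore equals $Z$. From now on $i$ has type (a) or (b). We shall use the following property.

> **(P)** For every nonempty relatively open $O\subseteq Z$, there is a test $A\in\mathcal A_i$ such that every test $A'\in\mathcal A_i$ contained in $A$ meets $O$.

Indeed, minimality gives (2), and we may assume that $i\in F$. Replacing $A_i$ by a smaller test leaves the left-hand side of (2) nonempty and contained in $O$.

*Step 2: generic points of $Z$.* For a continuous seminorm $q$ on $E_i$, let $Z_q$ be the set of $\xi\in Z$ satisfying

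$$d_q(\xi_{i,n},G_i(\xi))=0\quad\text{for all }n, \tag{3}$$

$$\inf_n q(z-\xi_{i,n})=0\quad\text{for all }z\in G_i(\xi). \tag{4}$$

We claim that $Z_q$ is residual in $Z$.

Fix $n$ and $\varepsilon>0$. The set $\{\xi\in Z:d_q(\xi_{i,n},G_i(\xi))<\varepsilon\}$ is open in $Z$ by (L3). Given a nonempty relatively open $O$, take $A(T_1,\dots,T_m)$ from (P). After adding trivial tubes, we may assume that $m\ge n$. Replace $T_n$ by the smaller tube provided by Lemma 2. The resulting test meets $O$, so our open set is dense. Letting $n$ vary and $\varepsilon=1,\frac12,\frac13,\dots$, we see that (3) holds on a residual set.

Next fix $c\in D_i$ and $\varepsilon>0$. Consider the relatively open sets

$$U=\{\xi\in Z:d_q(c,G_i(\xi))<\varepsilon\},$$

$$W(c,\varepsilon)=(Z\setminus\operatorname{cl}U)\cup\{\xi\in Z:q(c-\xi_{i,n})<2\varepsilon\text{ for some }n\}.$$

We show that $W(c,\varepsilon)$ meets every nonempty relatively open $O$. This is clear if $O\cap U=\emptyset$. Otherwise, shrink $O$ so that $\operatorname{cl}O\subseteq U$, and define on $X$

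$$H(\xi)=\begin{cases}\{z\in G_i(\xi):q(z-c)<\varepsilon\}&\text{if }\xi\in\operatorname{cl}O,\\ G_i(\xi)&\text{otherwise.}\end{cases}$$

This map has nonempty convex values and is lower semicontinuous by (L1) and (L2). Take $A(T_1,\dots,T_m)$ from (P). Lemma 2, applied to the trivial tube, gives a tube $T_{m+1}$ for $H$ on which $d_q(y,H(\xi))<\varepsilon$. It is also a tube for $G_i$. Hence $A(T_1,\dots,T_{m+1})$ contains a point $\xi\in O$, and this point satisfies $q(c-\xi_{i,m+1})<2\varepsilon$. Thus $W(c,\varepsilon)$ is dense.

For each $\varepsilon=1/k$, cover $D_i$ by finitely many open $q$-balls of radius $\varepsilon$ centered in $D_i$. Let $\xi$ belong to all the countably many corresponding sets $W(c,\varepsilon)$. Given $z\in G_i(\xi)$, choose a center with $q(z-c)<\varepsilon$. Then $\xi$ lies in the corresponding set $U$, so $q(z-\xi_{i,n})<3\varepsilon$ for some $n$. This proves (4) and the claim.

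*Step 3: type (b).* Since $D_i$ is compact and metrizable, its topology is generated by an increasing sequence $(q_k)$ of continuous seminorms. For $\xi$ in the residual set $\bigcap_kZ_{q_k}$, conditions (3) and (4) give

$$\operatorname{cl}\{\xi_{i,n}:n\ge1\}=\operatorname{cl}G_i(\xi).$$

If $\Phi_i(x(\xi))$ is nonempty, Lemma 1 shows that $x_i(\xi)$ is an inside point of its closure. The values are of class $\mathcal D$, so $\xi\in Q_i$.

*Step 4: type (a).* The number $\delta(\xi)=\dim G_i(\xi)$ is finite. For every continuous linear map $\pi:E_i\to\mathbb R^d$, the set

$$V_\pi=\{\xi\in X:\dim\pi(G_i(\xi))=d\}$$

is open, because affine independence survives small perturbations. By the Hahn–Banach theorem, the union of these sets for fixed $d$ is $\{\delta\ge d\}$. Hence all the sets $\{\delta\le k\}$ are closed.

Let $O\subseteq Z$ be nonempty and relatively open. By Baire's theorem, $\delta$ is bounded on some nonempty relatively open $O'\subseteq O$. Let $d$ be its maximum there, and choose $\pi:E_i\to\mathbb R^d$ such that $O''=O'\cap V_\pi$ is nonempty. For $\xi\in O''$, both $G_i(\xi)$ and its image have dimension $d$. Therefore $\pi$ is injective on $G_i(\xi)$.

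Put $q=\|\pi(\cdot)\|$, take $\xi\in O''\cap Z_q$, and write $x=x(\xi)$. By (3) and (4),

$$\operatorname{cl}\{\pi(\xi_{i,n}):n\ge1\}=\operatorname{cl}\operatorname{co}\big(\{\pi(x_i)\}\cup\pi(\Phi_i(x))\big).$$

If $\Phi_i(x)\ne\emptyset$, Lemma 1 in $\mathbb R^d$ gives $\pi(x_i)\in\operatorname{ri}\pi(\Phi_i(x))$. So $\pi(x_i)=\pi(z)$ for some $z\in\Phi_i(x)$. Both $x_i$ and $z$ lie in $G_i(\xi)$, whence $x_i=z$. Thus $O''\cap Z_q\subseteq Q_i$.

We have shown that every nonempty open subset of $Z$ contains a nonempty open set in which $Q_i$ is residual. A maximal disjoint family of such sets has dense union, so $Q_i\cap Z$ is residual in $Z$.

Lemma 3 now provides $\xi\in\bigcap_{i\in I}Q_i$, and $x(\xi)$ solves (1). □

We next examine what the theorem says and how its assumptions are used.

**Remark 1** In case (a), the map $\operatorname{ri}\Phi_i$ is also lower semicontinuous. The solution can therefore be chosen with $x_i\in\operatorname{ri}\Phi_i(x)$ for all indices of this type with $\Phi_i(x)\neq\emptyset$.

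Intervals already give a statement about arbitrary families of open sets.

**Corollary 1** *For every family $(V_i)_{i\in I}$ of open subsets of $[0,1]^I$, there is $x\in[0,1]^I$ such that*

$$x_i>0\iff x\in V_i,\qquad\forall i\in I.$$

*Proof* Apply Theorem 1 with $\Phi_i=(0,1]$ on $V_i$ and $\Phi_i=\{0\}$ elsewhere. □

**Remark 2** Strict inequalities obey no general compactness principle. Let $\Lambda$ be uncountable, and consider the compact convex set

$$\Delta=\Big\{y\in[0,1]^\Lambda:\sum_{\lambda}y_\lambda\le1\Big\}.$$

The sets $B_\lambda=\{y\in\Delta:y_\lambda>0\}$ are convex, open and dense in $\Delta$. Any countably many of them have a common point, but the whole family has none.

The same sets show that metrizability cannot be omitted from (b). Since $\Delta$ has no inside points, each $B_\lambda$ is of class $\mathcal D$. For $y\in\Delta$, choose $\lambda$ with $y_\lambda=0$ and put $\Phi(y)=B_\lambda$. This map is lower semicontinuous and has no fixed point.

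If the values are only assumed convex, the admissible products can be described exactly.

**Proposition 1** *The following statements are equivalent:*

*(i) every family of lower semicontinuous maps $\Phi_i:D\rightrightarrows D_i$ with nonempty convex values admits $x\in D$ with $x_i\in\Phi_i(x)$ for all $i\in I$;*

*(ii) every $D_i$ is finite-dimensional.*

*Proof* Theorem 1 shows that (ii) implies (i). Conversely, suppose that $D_j$ contains an affinely independent sequence $(e_n)$. Each point of $M=\operatorname{co}\{e_n:n\ge1\}$ has a largest index carrying positive weight. Let $B_0$ and $B_1$ consist of the points for which this index is even and odd, respectively.

These two sets are convex and disjoint. Both are dense in $M$, since $(1-t)z+te_n\to z$ as $t\downarrow0$. Put $\Phi_j(x)=B_1$ if $x_j\in B_0$, and $\Phi_j(x)=B_0$ otherwise. The values have constant closure, so $\Phi_j$ is lower semicontinuous, and $x_j\notin\Phi_j(x)$ for every $x$. Taking $\Phi_i=D_i$ for $i\ne j$, we see that (i) fails. □

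Theorem 1 is related to earlier results as follows.

- For finitely many Euclidean factors, case (a) is the theorem of Gale and Mas-Colell. In that setting, Gourdel (1995) allowed lower and upper semicontinuous maps in the same family.
- For countably many metrizable factors, the theorem can be deduced from Theorem 3.1‴ of Michael (1956) and the Fan–Glicksberg theorem. Castellani and Giuli (2015) apply that selection result to quasiequilibria in separable Banach spaces.
- For arbitrary $I$ and nonempty closed values, case (b) is the theorem of Wu (1997) for compact convex strategy sets.

In all these situations the lower semicontinuous maps have continuous selections wherever their values are nonempty. Example 1 below shows that under our assumptions even local selections with closed graph may be missing.

## 4 Existence of projected solutions

We first add preferences to Theorem 1, keeping the setting of Section 3. Given maps $K_i$, we write $K(x)=\prod_{i\in I}K_i(x)$. In the next statement, $R_i(x)$ represents the feasible improvements of player $i$.

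**Theorem 2** *Let $K_i:D\rightrightarrows D_i$ and $R_i:\operatorname{fix}K\rightrightarrows D_i$, for $i\in I$, satisfy the following conditions:*

*(i) each $K_i$ is lower semicontinuous with nonempty, convex, finite-dimensional values;*

*(ii) $\operatorname{fix}K$ is closed;*

*(iii) each $R_i$ is lower semicontinuous with convex values, and $R_i(x)\subseteq K_i(x)\setminus\{x_i\}$.*

*Then there is $x\in\operatorname{fix}K$ with $R_i(x)=\emptyset$ for all $i\in I$.*

*Proof* Let $\Phi_i=R_i$ on $\operatorname{fix}K$ and $\Phi_i=K_i$ elsewhere. By (L2), Theorem 1 gives a solution $x$ of (1). If $x\notin\operatorname{fix}K$, all the sets $\Phi_i(x)=K_i(x)$ are nonempty, and (1) yields the contradiction $x\in K(x)$. Hence $x\in\operatorname{fix}K$. Since $x_i\notin R_i(x)$, every $R_i(x)$ is empty. □

For the rest of the paper we use the following data.

- The set $I$ is arbitrary and nonempty. Each $C_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex, possibly unbounded, and $C=\prod_iC_i$.
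- The map $p_C(y)=(p_{C_i}(y_i))_{i\in I}$ is the blockwise Euclidean projection. It is continuous, and for finite $I$ it is the Euclidean projection onto $C$.
- Each constraint map $K_i:C\rightrightarrows\mathbb R^{n_i}$ has bounded range.

We put $D_i=\operatorname{cl}\operatorname{co}K_i(C)$ and $D=\prod_iD_i$. On $D$ we define $\widehat K_i=K_i\circ p_C$ and $\widehat K=K\circ p_C$.

**Definition 2** Let $f:D\times D\to\mathbb R$. A point $\bar x\in C$ is a *projected solution* of the quasiequilibrium problem if there is $\bar y\in K(\bar x)$ such that

$$\bar x=p_C(\bar y)\qquad\text{and}\qquad f(\bar y,z)\ge0,\quad\forall z\in K(\bar x).$$

**Theorem 3** *For the data above, a projected solution exists under the following conditions:*

*(i) each $K_i$ is lower semicontinuous with nonempty convex values;*

*(ii) $\operatorname{fix}\widehat K$ is closed;*

*(iii) $f$ is upper semicontinuous on $\operatorname{fix}\widehat K\times D$;*

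*(iv) $f(y,y)\ge0$ and $f(y,\cdot)$ is quasiconvex for every $y\in\operatorname{fix}\widehat K$.*

*Proof* The set $S=\operatorname{fix}\widehat K$ is compact. For a nonempty finite $L\subseteq I$, write $D_L=\prod_{i\in L}D_i$ and $\widehat K_L=\prod_{i\in L}\widehat K_i$. For $y\in S$, put

$$P_L(y)=\{u\in D_L:f(y,z)<0\text{ for all }z\in D\text{ with }z_L=u\}.$$

By (iv), $P_L(y)$ is convex and does not contain $y_L$. The complement of the graph of $P_L$ in $S\times D_L$ is a projection of the compact set $\{(y,z)\in S\times D:f(y,z)\ge0\}$. Hence $P_L$ has open graph, and $R_L=P_L\cap\widehat K_L$ is lower semicontinuous on $S$.

Merge the indices of $L$ into a single player, and take $R_i=\emptyset$ for $i\notin L$. By Theorem 2, the closed set

$$S_L=\{y\in S:R_L(y)=\emptyset\}$$

is nonempty. If $L\subseteq L'$, a point of $R_L(y)$ extends to a point of $R_{L'}(y)$ by adding arbitrary elements of $\widehat K_i(y)$ for $i\in L'\setminus L$. Thus $S_{L'}\subseteq S_L$. By compactness, some $\bar y$ belongs to every $S_L$.

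Suppose that $f(\bar y,z)<0$ for some $z\in\widehat K(\bar y)$. By (iii), this inequality persists on a basic neighborhood of $z$, which restricts only a finite set $L$ of blocks. Then $z_L\in R_L(\bar y)$, a contradiction. Therefore $\bar x=p_C(\bar y)$ is a projected solution. □

The passage from $K$ to $\widehat K$ is taken from Castellani et al. (2023). For a single block, Theorem 3 gives their Theorem 1 with the relaxations of their Remarks 1 and 2, and Theorem 2 gives their Theorem 2.

**Remark 3** Condition (ii) does not presuppose a feasible point, since the empty set is closed. It also concerns only the joint fixed point set: the individual sets $\{y:y_i\in\widehat K_i(y)\}$ need not be closed.

The block form of $K$ is needed as soon as $I$ is infinite. Indeed, the proof of Proposition 1 gives a lower semicontinuous map of $[0,1]^{\mathbb N}$ into itself with nonempty convex values and no fixed point.

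**Example 1** Let $I$ be uncountable and $C_i=[0,+\infty)$. Put $s_i(x)=\min\{1,\sup_{j\ne i}x_j\}$ and

$$K_i(x)=\begin{cases}\{-1\}&\text{if }s_i(x)=0,\\ \big(-1,\,-1+\tfrac32s_i(x)\big)&\text{if }s_i(x)>0.\end{cases}$$

Since $s_i$ is lower semicontinuous, (i) holds. Here $D=[-1,\frac12]^I$. All values of $\widehat K_i$ on $D$ consist of negative numbers, so a fixed point $y$ satisfies $p_C(y)=0$. Hence $\operatorname{fix}\widehat K$ consists of the constant family $-1$, and (ii) holds. None of the individual sets in Remark 3 is closed.

Take any $y\in[-1,0]^I$. Suppose that, on an open neighborhood of $y$ in $D$, there is a map $\Psi\subseteq\widehat K_i$ with closed graph and nonempty values. Then $\Psi$ is upper semicontinuous, so

$$\{z:\Psi(z)=\{-1\}\}=\bigcap_{k\ge1}\{z:\Psi(z)\subseteq[-1,-1+1/k)\}$$

is a countable intersection of neighborhoods of $y$. It therefore contains every point which agrees with $y$ on a suitable countable set of coordinates. One such point has $z_j=\frac12$ for some $j\ne i$. But then $-1\notin\widehat K_i(z)$, a contradiction.

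Thus $\widehat K_i$ has no continuous selection near $y$, and it fails the continuous inclusion property of He and Yannelis (2017). This happens even at points which are not fixed.

## 5 Three special cases

We keep the data of Section 4. In particular, the number of blocks is arbitrary and each $K_i$ has bounded range.

### 5.1 Generalized quasivariational inequality problem

Suppose that the ranges $K_i(C)$ are bounded in norm by a common constant. Let $\ell^1$ be the Banach space of families $y^*\in\prod_i\mathbb R^{n_i}$ with $\sum_i\|y_i^*\|<\infty$. The pairing $\langle y^*,z\rangle=\sum_i\langle y_i^*,z_i\rangle$ is continuous on $\ell^1\times D$.

Given $\Gamma:D\rightrightarrows\ell^1$, a projected solution is a point $\bar x=p_C(\bar y)$, with $\bar y\in K(\bar x)$, such that

$$\exists\,\bar y^*\in\Gamma(\bar y)\ \text{ with }\ \langle\bar y^*,z-\bar y\rangle\ge0,\quad\forall z\in K(\bar x).$$

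**Theorem 4** *Assume (i) and (ii) of Theorem 3, with uniformly bounded ranges. If $\Gamma$ is upper semicontinuous with nonempty compact convex values for the norm of $\ell^1$, then a projected solution exists.*

*Proof* Put $f(y,z)=\max_{y^*\in\Gamma(y)}\langle y^*,z-y\rangle$. As the maximum of a continuous function over an upper semicontinuous compact-valued map, $f$ is upper semicontinuous. It is convex in $z$ and vanishes on the diagonal. Let $\bar x$ and $\bar y$ be given by Theorem 3.

The pairing is continuous and affine in each variable, both sets below are convex, and $\Gamma(\bar y)$ is compact. The minimax theorem of Sion (1958) therefore gives

$$\max_{y^*\in\Gamma(\bar y)}\ \inf_{z\in K(\bar x)}\langle y^*,z-\bar y\rangle=\inf_{z\in K(\bar x)}f(\bar y,z)\ge0.\qquad\square$$

### 5.2 Quasioptimization problem

Given $h:D\to\mathbb R$, a projected solution is a point $\bar x=p_C(\bar y)$ such that $\bar y\in K(\bar x)$ minimizes $h$ over $K(\bar x)$.

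**Theorem 5** *Assume (i) and (ii) of Theorem 3. If $h$ is continuous and quasiconvex, then a projected solution exists.*

*Proof* The function $f(y,z)=h(z)-h(y)$ satisfies (iii) and (iv) of Theorem 3. □

### 5.3 Generalized Nash equilibrium problem

Let $I$ be the set of players. Player $i$ has strategy set $C_i$, constraint map $K_i$ and loss $\theta_i:D\to\mathbb R$. A projected solution is a point $\bar x=p_C(\bar y)$ such that, for every $i\in I$,

$$\bar y_i\in K_i(\bar x)\qquad\text{and}\qquad\theta_i(\bar y)\le\theta_i(u,\bar y_{-i}),\quad\forall u\in K_i(\bar x).$$

With infinitely many players the Nikaido–Isoda sum need not be defined, so we use Theorem 2 directly.

**Theorem 6** *Assume (i) and (ii) of Theorem 3. If each $\theta_i$ is continuous on $D$ and quasiconvex in its own variable $y_i$, then the game has a projected solution.*

*Proof* For $y\in\operatorname{fix}\widehat K$, put

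$$R_i(y)=\{u\in\widehat K_i(y):\theta_i(u,y_{-i})<\theta_i(y)\}.$$

This map is lower semicontinuous by (L1). Its values are convex and do not contain $y_i$. Theorem 2, applied to the maps $\widehat K_i$, gives $\bar y\in\operatorname{fix}\widehat K$ with every $R_i(\bar y)$ empty. Then $p_C(\bar y)$ is a projected solution. □

Theorem 6 of Castellani et al. (2023) has the same assumptions on the constraints, with finitely many players and convex losses. Its statement asks only for upper semicontinuity of the losses. The following example shows that this is insufficient, which is why we assume continuity.

**Example 2** Take two players with $C_i=K_i(x)=[0,1]$. Let $\theta_2(y)=(y_2-y_1)^2$ and

$$\theta_1(y)=\begin{cases}(y_1-1)^2&\text{if }y_2<\frac12,\\ 2y_1^2+2&\text{if }y_2\ge\frac12.\end{cases}$$

Each loss is convex in the player's own variable. Both are upper semicontinuous on $\mathbb R^2$, because $2t^2+2\ge(t-1)^2$ for all $t$. A projected solution would require $\bar y_2=\bar y_1$, with $\bar y_1=1$ if $\bar y_2<\frac12$ and $\bar y_1=0$ otherwise. No such point exists.
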